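# CODA: Coding Block-Wise Trackers for Exact Decentralized Optimization with Minimum Persistent Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Block-wise decentralized methods such as DECA save memory by training one parameter block at a time and discarding the optimizer state at each block switch. Methods that converge exactly on non-IID data with a constant step size usually keep an extra model-sized vector at every client. We determine how much state must survive a block switch. We consider time-invariant, locally Lipschitz methods whose state converges, at a uniform linear rate, to an equilibrium where every client holds the minimizer. If gradient information travels at most $R$ hops per block visit, such a method stores at least $(\Gamma_R-1)d$ numbers besides the model copies. Here $d$ is the model dimension and $\Gamma_R$ is the fractional distance-$R$ domination number of the network. We then construct CODA, an erasure-coded method that attains this bound exactly when the block sizes are multiples of a graph-dependent integer. Finally, below a packing threshold that equals the first threshold on trees, Lipschitz-stable methods with continuous equilibria need $\Omega(1/\varepsilon)$ visits to track the minimizer to accuracy $\varepsilon$.

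## 1 Introduction

Optimizer state is a major cost in full-parameter fine-tuning. BAdam [2] reduces this cost by splitting the $d$ parameters into $B$ blocks and keeping state only for the active block. DECA [1] brings the idea to decentralized learning. Its clients visit the blocks cyclically, gossip $R$ times per visit, and use $O(d/B)$ extra memory each.

On non-IID data, the local gradients do not vanish at the minimizer. DECA's analysis uses a step size that shrinks with the horizon. EXTRA [3] and gradient tracking [4] instead cancel the local gradients with a stored correction, at a cost of $d$ numbers per client, even while a block is inactive. Sundararajan, Van Scoy and Lessard [5] proved that a second $d$-dimensional state is necessary for linear, time-invariant, single-round methods that treat all clients and coordinates alike. This suggests that DECA's memory budget rules out exact convergence with a constant step size.

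We show that the answer depends on a covering problem in the network. Our main contributions are as follows.

- **Lower bound.** Every time-invariant, locally Lipschitz method that is exact in the sense of Definition 2.1 keeps at least $(\Gamma_R-1)d$ extra numbers in total. The method may be nonlinear and may mix coordinates and blocks.
- **Matching algorithm.** Under a divisibility condition on the block sizes, CODA keeps exactly $(\Gamma_R-1)d$ numbers and uses $R+1$ rounds per visit. On a regular graph of degree $D$, a balanced version needs two rounds and $d/(D+1)$ numbers per client. On some graphs, coding saves a factor $\Omega(\log N)$ over every coordinatewise exact method, where $N$ is the number of clients.
- **Cost of less memory.** Below a packing threshold, Lipschitz-stable methods with continuous equilibria need $\Omega(1/\varepsilon)$ visits to track the minimizer, whereas CODA needs $O(\log(1/\varepsilon))$.

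Sec. 2 defines the model, Sec. 3 describes CODA, and Sec. 4 states the results. Sec. 5 gives examples, Sec. 6 discusses related work, and Sec. 7 concludes. The proofs are in Appendix A.

## 2 System Model and Preliminaries

There are $N\ge2$ clients on a connected undirected graph, and they minimize
$$\mathcal F(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad x\in\mathbb R^d .$$
The coordinates form $B$ blocks of sizes $d_1,\dots,d_B$. A *visit* works on one block, and a *sweep* visits blocks $1,\dots,B$ in order. Let $\mathcal N_i^R$ be the set of clients within distance $R$ of $i$, including $i$.

**Persistent memory.** Between visits, client $i$ holds a model $x_i\in\mathbb R^d$ and an auxiliary vector $s_i\in\mathbb R^{m_i}$. We write $z=(x_i,s_i)_{i\le N}$ and call $m=\sum_i m_i$ the *persistent memory*. The lower bounds allow unlimited scratch space within a visit.

**Reach.** With exact gradients, a visit to block $k$ is a deterministic map $\Phi_k$ that does not depend on the sweep number. A method has *reach* $R$ if the new state $\Phi_{k,i}$ of client $i$ depends on the objectives only through $(f_j)_{j\in\mathcal N_i^R}$. Every method with at most $R$ communication rounds per visit has reach $R$.

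**Test problems.** Our lower bounds use only the quadratics
$$f_j(x)=\tfrac12\|x\|^2+\langle a_j,x\rangle,\qquad x^\star(a)=-\frac1N\sum_j a_j. \tag{1}$$
We write $\Phi_k(z;a)$ for a visit on this instance and $\Phi^n(z;a)$ for the first $n$ visits. An *equilibrium* is a common fixed point of $\Phi_1,\dots,\Phi_B$.

**Definition 2.1 (Exact method).** A method is *exact* if each $\Phi_k$ is locally Lipschitz in $(z,a)$, and there are equilibria $z^\star(a)$ and an integer $n$ such that:

- **(E1)** every model copy in $z^\star(a)$ equals $x^\star(a)$;
- **(E2)** $\|\Phi^n(z^\star(a);a')-z^\star(a')\|\le\frac12\|z^\star(a)-z^\star(a')\|$ for all $a,a'$.

Condition (E2) says that after the data change, a fixed number of visits halves the error. Uniform linear convergence implies it. Because (E2) concerns only starts from equilibria, it also admits methods such as EXTRA and gradient tracking, whose corrections must sum to zero.

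A method that is only periodic is covered by treating a whole period as one visit, with $R$ equal to the number of rounds in the period. Aperiodic update rules are not covered.

**Graph parameters.** Weights $w_i\in[0,1]$ are *dominating* if $\sum_{i\in\mathcal N_j^R}w_i\ge1$ for every $j$. The *fractional domination number* $\Gamma_R$ is the least possible value of $\sum_iw_i$. It is attained at rational weights. The *packing number* $\nu_R\le\Gamma_R$ is the largest number of clients at pairwise distance greater than $2R$.

## 3 Our Algorithm

### 3.1 Overview

A correction has to cancel the local gradients at the minimizer. CODA first moves the gradients into a small subspace, using a local linear map that preserves their sum. Corrections are then needed only in that subspace. Client $i$ contributes $w_id$ of its dimensions, and an erasure code lets any nearby collection of $d$ dimensions absorb an arbitrary gradient.

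### 3.2 Algorithm Design

Fix dominating weights $w_i=r_i/q$ with integers $r_i$ and $q$, and assume that $q$ divides every $d_k$. Split each block into chunks of $q$ coordinates. We describe one chunk, since all operators act on each chunk in the same way. The mixing matrix $\mathbf W$ acts across clients.

**The code.** Create a totally ordered set $\mathcal C$ of *slots*, of which client $i$ owns $r_i$. Let $o(c)$ be the owner of $c$. Give each slot a vector $y_c\in\mathbb R^q$ so that any $q$ of these vectors are independent. For example, take $y_c=(1,t_c,\dots,t_c^{q-1})$ with distinct $t_c$.

Let $\mathcal C_j$ be the $q$ slots whose owners are nearest to $j$, with ties broken by the order on $\mathcal C$. By domination, these owners lie in $\mathcal N_j^R$. Every $u_j\in\mathbb R^q$ has a unique expansion $u_j=\sum_{c\in\mathcal C_j}\alpha_{jc}(u_j)y_c$. Define the *aggregator* $P$ on $(\mathbb R^q)^N$ by
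$$(Pu)_i=\sum_{c:\,o(c)=i}y_c\sum_{j:\,c\in\mathcal C_j}\alpha_{jc}(u_j). \tag{2}$$
Also define
$$\mathcal U=\{u: u_i\in\operatorname{span}\{y_c:o(c)=i\}\ \text{for all } i\},\qquad \mathcal V=\Big\{u\in\mathcal U:\sum_iu_i=0\Big\}.$$

**The tracker.** CODA stores a tracker $\sigma$ in a linear space $\Sigma$. It reads the tracker through a map $E$ and updates it through a map $H$. We give two layouts.

*Balanced layout.* Take $\Sigma=\mathcal V$, let $E$ be the inclusion, and set $H=P(I-\mathbf W)$. Client $i$ stores the $r_i$ coefficients of its component. Over all chunks, $m_i=w_id$.

*Minimal layout.* Root a spanning tree at client 1, and number the clients so that each parent $\pi(v)$ precedes $v$. For $v\ge2$, put $\mathcal D_v=\mathcal C_v\setminus\bigcup_{u<v}\mathcal C_u$. Client $v$ stores one number $\sigma_c$ for each $c\in\mathcal D_v$. Define
$$\varphi_v=\sum_{c\in\mathcal D_v}\sigma_cy_c,\qquad \varphi_1=0,\qquad (S\sigma)_v=\varphi_v-\sum_{u:\,\pi(u)=v}\varphi_u,$$
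and set $E=PS$ and $H=E^\top$. Each slot belongs to its owner's set $\mathcal C_j$, so $\sum_{v\ge2}|\mathcal D_v|=|\mathcal C|-q$. Over all chunks, $m=(\sum_iw_i-1)d$.

**Algorithm 1 (CODA).** The inputs are step sizes $\gamma,\theta$ and a batch size $b$.

1. Set $x_i=x^{[0]}$ for all $i$, and set $\sigma=0$.
2. For $t=0,\dots,T-1$ and $k=1,\dots,B$:
   - Client $i$ averages $b$ stochastic gradients of block $k$ at $x_i$, obtaining $g_i$.
   - The clients update block $k$, using the old values on both right-hand sides:
   $$x_{(k)}\leftarrow \mathbf Wx_{(k)}+E\sigma_{(k)}-\gamma Pg,\qquad \sigma_{(k)}\leftarrow\sigma_{(k)}-\theta Hx_{(k)}. \tag{3}$$

Gradients enter only through $P$, so CODA has reach $R$. Appendix B implements a visit in $R+1$ rounds with block-sized messages and scratch space.

## 4 Analysis

The following assumptions are used for the convergence of CODA. The lower bounds do not need them.

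**Assumption 4.1 (Objectives and noise).** Each $\nabla f_i$ is $L$-Lipschitz, and $\mathcal F^\star=\inf\mathcal F$ is finite. Given the past, the stochastic block gradients are independent and unbiased, with variance at most $\xi^2$.

**Assumption 4.2 (Mixing).** The matrix $\mathbf W$ is symmetric, doubly stochastic and supported on the graph. With $\mathbf J=\frac1N\mathbf 1\mathbf 1^\top$, it satisfies $\|\mathbf W-\mathbf J\|\le\sqrt\rho<1$.

**Theorem 4.3 (Memory lower bound).** *Every exact method of reach $R$ satisfies*
$$m+d\ \ge\ \min\Big\{\sum_ir_i:\ r\in\mathbb Z_{\ge0}^N,\ \sum_{i\in\mathcal N_j^R}r_i\ge d\ \text{ for all } j\Big\}\ \ge\ \Gamma_Rd .$$

For the upper bound, let $\bar x^t$ be the average model after $t$ sweeps, and put
$$\Delta=\mathcal F(x^{[0]})-\mathcal F^\star,\qquad \zeta^2=\frac1N\sum_i\|\nabla f_i(x^{[0]})-\nabla\mathcal F(x^{[0]})\|^2 .$$

**Theorem 4.4 (Convergence of CODA).** *Suppose that Assumptions 4.1 and 4.2 hold and that $q$ divides every $d_k$. For either layout there are constants $\theta,\kappa,c_0,C>0$, depending only on $\mathbf W$ and on the construction for one chunk, such that every $0<\gamma\le c_0/(L\sqrt B)$ gives*
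$$\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal F(\bar x^t)\|^2\le\frac{4\Delta}{\gamma T}+\frac{6\gamma LB\xi^2}{Nb}+C\gamma^2BL^2\Big(\frac{B\xi^2}{b}+\frac{\zeta^2}{T}\Big). \tag{4}$$
*If $\xi=0$ and $\mathcal F$ is $\mu$-strongly convex, the squared distance of the state to its equilibrium decays as $O\big((1-\min\{\gamma\mu/2,\kappa/4\})^t\big)$. On the family (1), CODA is exact.*

When $\xi,\Delta>0$ and $T$ is large, choose $\gamma=\sqrt{\Delta Nb/(LB\xi^2T)}$. Dividing (4) by $B$ then gives
$$10\sqrt{\frac{L\Delta\xi^2}{NTBb}}+O(1/T)$$
per block. For $b=R$, which is DECA's sampling budget, this has the order $1/\sqrt{TBR}$ stated in [1]. It requires neither bounded gradients nor an assumption on block transitions.

**Corollary 4.5 (Minimum memory).** *Assume that the block sizes are divisible by the denominator $q$ of the weights used below.*

1. *The least persistent memory of an exact method of reach $R$ is $(\Gamma_R-1)d$.*
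2. *If a visit is limited to $R\ge1$ rounds, the least persistent memory lies between $(\Gamma_R-1)d$ and $(\Gamma_{R-1}-1)d$.*
3. *If every $\mathcal N_i^R$ has $n_R$ members, the least value of $\max_im_i$ over exact methods of reach $R$ lies between $d/n_R-d/N$ and $d/n_R$.*

*Proof.* For parts 1 and 2, combine Theorem 4.3 with the minimal layout for optimal weights, at radius $R$ and $R-1$ respectively. For part 3, summing the domination constraints gives $\Gamma_R\ge N/n_R$. The balanced layout with $w_i=1/n_R$ gives the upper bound. ∎

The next theorem allows a bias of size $\varepsilon$. It uses the norms $\|z\|_\infty=\max_i\|(x_i,s_i)\|$ and $\|a\|_\infty=\max_j\|a_j\|$.

**Theorem 4.6 (Cost of less memory).** *Consider a method of reach $R$ with $m<(\nu_R-1)d$, on the instances (1) with $\|a\|_\infty\le1$. Assume the following.*

- *It has equilibria $z^\star(a)$, continuous in $a$, whose model copies lie within $\varepsilon$ of $x^\star(a)$.*
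- *Every composition of consecutive visits is $\Lambda$-Lipschitz in $z$ for $\|\cdot\|_\infty$, where $\Lambda\ge1$.*
- *For all $a,a'$, the average model in $\Phi^n(z^\star(a);a')$ lies within $\varepsilon$ of $x^\star(a')$.*

*Then*
$$n\ge\frac{1}{\Lambda(\Lambda+1)}\Big(\frac1{N\varepsilon}-1\Big).$$

On trees, $\nu_R$ equals the least size of a distance-$R$ dominating set [16], so $\nu_R=\Gamma_R$. There, for fixed $\Lambda$ and small $\varepsilon$, removing a single number from the optimal memory changes the visit count from $O(\log(1/\varepsilon))$ to $\Omega(1/\varepsilon)$.

## 5 Examples

**DECA's memory budget.** Suppose that all neighborhoods have size $n_R$. By Corollary 4.5, a budget of $d/B$ persistent numbers per client suffices when $n_R\ge B$. It does not suffice when $1/n_R>1/B+1/N$.

| Network | $n_R$ | Balanced layout, per client |
|---|---|---|
| Regular of degree $D$, with $R=1$ | $D+1$ | $d/(D+1)$ |
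| Ring, $N\ge2R+1$ | $2R+1$ | $d/(2R+1)$ |
| Square torus of side at least $2R+1$ | $2R^2+2R+1$ | $d/(2R^2+2R+1)$ |

The experiments in [1] have $N\le16$ and $R=48$. There $\Gamma_R=1$, and the minimal layout needs no persistent memory. The lower bound matters for larger networks or shorter visits.

**Methods with no persistent memory.** DECA has $m=0$, but its normalization is not Lipschitz. For $m=0$ no regularity is needed. Suppose that every $\mathcal N_i^R$ misses some client. Then every $a$ agrees on $\mathcal N_i^R$ with an instance whose sum is zero. If the zero state is an equilibrium for all zero-sum instances, it is therefore an equilibrium for all instances, including those with $x^\star(a)\ne0$. This does not conflict with guarantees whose step size shrinks with the horizon.

**Coding is necessary.** Suppose that a method consists of $d$ independent exact scalar methods. By Theorem 4.3 in dimension one, each of them needs at least the integer domination number minus one.

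Take as clients the $N=2^\ell-1$ nonzero vectors of $\mathbb F_2^\ell$, with $\ell\ge4$. Join distinct $u,v$ when $u\cdot v=1$, and let $R=1$. The graph is connected, because any distinct $u,v$ admit a vector $w$ with $u\cdot w=v\cdot w=1$. Each closed neighborhood has at least $2^{\ell-1}$ members, so uniform weights give $m<d$ in the minimal layout.

On the other hand, any set of at most $\ell/2$ clients is orthogonal to at least $2^{\ell/2}-1>\ell/2$ nonzero vectors. One of these lies outside the set and is not dominated. Coordinatewise methods therefore need $m>(\ell/2-1)d$.

**Equilibrium equations alone do not give the bound.** On the 4-cycle with $R=1$, we have $\Gamma_1=4/3$. Label the clients $0,\dots,3$, and put $g=\sum_lg_l$ and $u=\sum_llg_l$. The client that cannot see $j$ can still compute $u-jg=\sum_l(l-j)g_l$. The three equations
$$\|u-jg\|^2=s,\qquad j=0,1,2,$$
have a common solution $s$ exactly when $g=0$, since the second difference of the left side is $2\|g\|^2$. Thus one stored scalar certifies optimality in every dimension. This is the sphere argument of Chandra, Furst and Lipton [15]. It explains why Theorem 4.3 uses a convergence condition.

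## 6 Related Work

The closest lower bound is that of [5], which counts whole $d$-dimensional states. Minimal lifting results for operator splitting [6, 7, 8] count whole vectors in schemes built from fixed linear combinations, and impose no locality radius. Theorem 4.3 counts individual numbers, allows nonlinear updates, and gives the dependence on the graph. A memory–round trade-off on paths appears in [14] for a different task, namely converting a tracker from node states to edge states.

Several of our tools come from elsewhere. Naor and Roth [9] used codes and fractional domination to store a file so that every node can recover it from its neighborhood. Our aggregator is a transposed form of that idea. The shortest-path property of nearest sets is standard in compact routing [10]. Dividing optimizer state among workers is the idea behind ZeRO [11]. Combining local views of different instances is standard in local certification, where radius is also traded against storage [12, 13]. The update (3) is modeled on EXTRA, and its analysis follows the usual descent-plus-tracking pattern [17].

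## 7 Conclusion

For exact methods in the sense of Definition 2.1, and suitably divisible block sizes, the persistent memory needed at reach $R$ is $(\Gamma_R-1)d$. Our count is in real numbers rather than bits. CODA uses plain gradient steps, and we make no claim about Adam or about empirical performance. Its constants depend on the conditioning of the code, which we have not optimized. The best rate for memory between $(\nu_R-1)d$ and $(\Gamma_R-1)d$ remains open.

## References

1. Y. Yuan et al. DECA: Decentralizing block-wise Adam for efficient LLM full-parameter fine-tuning on non-IID data. arXiv:2606.03209.
2. Q. Luo, H. Yu, X. Li. BAdam: A memory efficient full parameter optimization method for large language models. NeurIPS, 2024.
3. W. Shi, Q. Ling, G. Wu, W. Yin. EXTRA: An exact first-order algorithm for decentralized consensus optimization. SIAM J. Optim., 2015.
4. A. Nedić, A. Olshevsky, W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. SIAM J. Optim., 2017.
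5. A. Sundararajan, B. Van Scoy, L. Lessard. A canonical form for first-order distributed optimization algorithms. arXiv:1809.08709.
6. E. K. Ryu. Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. Math. Program., 2020.
7. Y. Malitsky, M. K. Tam. Resolvent splitting for sums of monotone operators with minimal lifting. Math. Program., 2023.
8. M. Morin, S. Banert, P. Giselsson. Frugal splitting operators: Representation, minimal lifting, and convergence. arXiv:2206.11177.
9. M. Naor, R. M. Roth. Optimal file sharing in distributed networks. SIAM J. Comput., 1995.
10. L. Cowen. Compact routing with minimum stretch. J. Algorithms, 2001.
11. S. Rajbhandari, J. Rasley, O. Ruwase, Y. He. ZeRO: Memory optimizations toward training trillion parameter models. SC, 2020.
12. R. Ostrovsky, M. Perry, W. Rosenbaum. Space-time tradeoffs for distributed verification. arXiv:1605.06814.
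13. L. Feuilloley, P. Fraigniaud, J. Hirvonen, A. Paz, M. Perry. Redundancy in distributed proofs. arXiv:1803.03031.
14. Bumpless transfer of distributed feedback realizations. arXiv:2612.12220.
15. A. Chandra, M. Furst, R. Lipton. Multi-party protocols. STOC, 1983.
16. A. Meir, J. W. Moon. Relations between packing and covering numbers of a tree. Pacific J. Math., 1975.
17. S. Alghunaim, K. Yuan. A unified and refined convergence analysis for non-convex decentralized learning. IEEE Trans. Signal Process., 2022.

## Appendix A: Proofs

### A.1 Preliminary Lemmas

All three lemmas concern one chunk. A *consensus vector* has equal components at all clients, and $\mathcal Z$ is the space of vectors whose components sum to zero.

**Lemma A.1 (Aggregator).** *The map $P$ is a projection onto $\mathcal U$, and $\mathbf JP=\mathbf J$. Moreover, $\dim\mathcal V=|\mathcal C|-q$. Both $P$ and $P^\top$ can be applied in $R$ rounds, with each client holding $q$ intermediate numbers.*

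*Proof.* Summing (2) over $i$ gives $\sum_i(Pu)_i=\sum_ju_j$, and clearly $Pu\in\mathcal U$. Since $r_j\le q$, the set $\mathcal C_j$ contains all slots owned by $j$. Uniqueness of expansions then gives $Pu=u$ on $\mathcal U$. The space $\mathcal U$ has dimension $|\mathcal C|$, and summation maps it onto $\mathbb R^q$. This gives $\dim\mathcal V$.

Let $c\in\mathcal C_j$, and let $v$ lie on a shortest path from $j$ to $o(c)$. If $c'$ precedes $c$ in the ranking at $v$, then
$$\operatorname{dist}(j,o(c'))\le\operatorname{dist}(j,v)+\operatorname{dist}(v,o(c'))\le\operatorname{dist}(j,o(c)).$$
Equality throughout requires a tie at $v$, which is broken in the same way at $j$. Hence $c'$ also precedes $c$ at $j$. It follows that $c\in\mathcal C_v$.

Client $j$ keeps one partial sum for each $c\in\mathcal C_j$, initially $\alpha_{jc}(u_j)$. If $o(c)\ne j$, it sends this sum to a fixed neighbor closer to $o(c)$ in round $R+1-\operatorname{dist}(j,o(c))$. That neighbor has $c$ in its own set and adds the value to its own sum. After $R$ rounds, the owners hold the inner sums in (2).

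For $P^\top u$, send $\langle y_c,u_{o(c)}\rangle$ along the same paths in reverse. Each client then applies the transpose of its expansion map. ∎

**Lemma A.2 (Layouts).** *In both layouts, $E$ is an isomorphism from $\Sigma$ onto $\mathcal V$, and $H$ maps into $\Sigma$ and vanishes on consensus vectors.*

*Proof.* For the balanced layout, this follows from Lemma A.1.

For the minimal layout, $S\sigma\in\mathcal Z$, so $E\sigma\in\mathcal V$. Let $\sigma\ne0$, and let $v$ be the last client that stores a nonzero entry $\sigma_c$. Then $(S\sigma)_v=\varphi_v$, and $(S\sigma)_j=0$ for $j>v$. No $j<v$ has $c\in\mathcal C_j$. Thus the coefficient of $y_c$ in $(E\sigma)_{o(c)}$ is $\sigma_c\neq0$. The vectors of one owner are independent, so $E\sigma\ne0$.

Hence $E$ is injective, and it is onto because $\dim\Sigma=|\mathcal C|-q$. Finally, $E^\top$ vanishes on consensus vectors because $\mathcal V\subseteq\mathcal Z$. ∎

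**Lemma A.3 (Stability).** *For a suitable $\theta>0$, the map*
$$\mathcal A(e,\tau)=(\mathbf We+E\tau,\ \tau-\theta He)$$
*on $\mathcal Z\times\Sigma$ has spectral radius less than one.*

*Proof.* Write $\mathcal L=I-\mathbf W$, and let a superscript $+$ denote the value after applying $\mathcal A$.

*Balanced layout.* Take $\theta=(1-\sqrt\rho)/(4\|P\|)$, and note that $\|P\|\ge1$. Use the invertible change of variables $u=\mathcal Le-\tau\in\mathcal Z$. Since $P\tau=\tau$,
$$\tau^+=(1-\theta)\tau-\theta Pu,\qquad u^+=\mathbf Wu+\theta\tau+\theta Pu.$$
Therefore
$$\|u^+\|+2\|\tau^+\|\le(\sqrt\rho+3\theta\|P\|)\|u\|+(2-\theta)\|\tau\|\le(1-\theta/2)(\|u\|+2\|\tau\|).$$

*Minimal layout.* Take $\theta\|E\|^2<1-\sqrt\rho$. Let $(e,\tau)$ be a complex eigenvector with eigenvalue $\lambda$. Injectivity of $E$ gives $e\ne0$, so normalize $\|e\|=1$.

If $\lambda=1$, then $E^\top e=0$ and $\mathcal Le=E\tau$. This gives $e^*\mathcal Le=0$, which is impossible on $\mathcal Z$. For $\lambda\ne1$, eliminating $\tau$ gives
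$$(\lambda-1)^2+p_1(\lambda-1)+p_2=0,\qquad p_1=e^*\mathcal Le,\quad p_2=\theta\|E^\top e\|^2,$$
where $0\le p_2<p_1<2$.

If $p_2=0$, then $\lambda=1-p_1\in(-1,1)$. Otherwise this monic real quadratic in $\lambda$ is positive at $\pm1$, and its constant term $1-p_1+p_2$ lies in $(-1,1)$. Both roots then lie in the open unit disc. ∎

### A.2 Proof of Theorem 4.3

We differentiate the equilibrium with respect to the data and show that the kernel of the derivative is defined by local equations. We use Rademacher's theorem: a locally Lipschitz map between Euclidean spaces is differentiable almost everywhere.

**Regularity of the equilibrium.** The triangle inequality and (E2) give
$$\|z^\star(a')-z^\star(a)\|\le2\|\Phi^n(z^\star(a);a')-z^\star(a)\|. \tag{5}$$
Since $z^\star(a)=\Phi^n(z^\star(a);a)$ and $\Phi^n$ is continuous, (5) shows that $z^\star$ is continuous. It is therefore bounded on compact sets. As $\Phi^n$ is Lipschitz on compact sets, (5) then shows that $z^\star$ is locally Lipschitz.

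Fix a point $a$ where $z^\star$ is differentiable. Put $z=z^\star(a)$ and $K=\ker Dz^\star(a)$. By (E1), all model copies equal $x^\star(a)$, so
$$\operatorname{codim}K\le d+m,\qquad K\subseteq\Big\{u:\sum_ju_j=0\Big\}. \tag{6}$$

**Locality of the kernel.** Suppose that for each $i$, a direction $u$ agrees on $\mathcal N_i^R$ with some $u^i\in K$. We claim that $u\in K$.

As $h\to0$, we have $z^\star(a+hu^i)=z+o(h)$. Reach, the Lipschitz property and the equilibrium equation give, in turn,
$$\begin{aligned}
\Phi_{k,i}(z;a+hu)&=\Phi_{k,i}(z;a+hu^i)\\
&=\Phi_{k,i}\big(z^\star(a+hu^i);a+hu^i\big)+o(h)\\
&=z_i+o(h).
\end{aligned}$$
This holds for all $k$ and $i$. Induction over the $n$ visits, using the Lipschitz property, yields $\Phi^n(z;a+hu)=z+o(h)$. By (5), $z^\star(a+hu)=z+o(h)$, which proves the claim.

**Counting equations.** Let $U_i$ be the space of linear functionals that vanish on $K$ and depend only on $(u_j)_{j\in\mathcal N_i^R}$. A direction is annihilated by $U_i$ exactly when it agrees on $\mathcal N_i^R$ with an element of $K$. By the claim, the common kernel of the $U_i$ is $K$. Hence they span its annihilator.

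Choose a basis of the annihilator from $\bigcup_iU_i$, assigning $r_i$ basis vectors to $U_i$. By (6), $\sum_ir_i\le d+m$.

Fix a client $j$. Again by (6), $K$ contains no nonzero direction supported on $j$ alone. So at least $d$ basis functionals depend on $u_j$. These can come only from spaces $U_i$ with $i\in\mathcal N_j^R$, and therefore $\sum_{i\in\mathcal N_j^R}r_i\ge d$. This is the first inequality. The second holds because the weights $\min\{1,r_i/d\}$ are dominating for every feasible $r$. ∎

### A.3 Proof of Theorem 4.4

By Lemma A.3, there are $\kappa\in(0,1)$ and an inner-product norm on one chunk in which $\mathcal A$ contracts by the factor $1-\kappa$. Rescale it so that $\|e\|\le\|(e,\tau)\|_*$, and sum its square over the chunks. The resulting constants do not depend on $d$ or $B$. Below, $C$ may change from line to line.

**One sweep.** Each block changes once per sweep, so
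$$x^{t+1}=\mathbf Wx^t+E\sigma^t-\gamma Pg^t,\qquad\sigma^{t+1}=\sigma^t-\theta Hx^t .$$
Block $k$ of $g_i^t$ is sampled at the point $x_i^{t,k}$ that takes blocks $1,\dots,k-1$ from $x_i^{t+1}$ and the remaining blocks from $x_i^t$.

Let $\mathbf h(u)=(\nabla f_i(u))_i$. Write $g^t=\mathbf h(\bar x^t)+\delta^t+\omega^t$, where $\omega^t$ is the sampling noise. Set
$$G_t=\|\nabla\mathcal F(\bar x^t)\|^2,\qquad D_t=\frac{\|\delta^t\|^2}N,\qquad Q_t=\frac{\|\omega^t\|^2}N,\qquad v=\frac{B\xi^2}b .$$
Bars denote averages over clients. The noise has mean zero given the state at the start of the sweep, and $\mathbb EQ_t\le v$ and $\mathbb E\|\bar\omega^t\|^2\le v/N$.

Since $\mathbf JE=0$ and $\mathbf JP=\mathbf J$, the average moves by
$$p^t=\bar x^{t+1}-\bar x^t=-\gamma\big(\nabla\mathcal F(\bar x^t)+\bar\delta^t+\bar\omega^t\big).$$
Thus $\|p^t\|^2\le3\gamma^2(G_t+D_t+\|\bar\omega^t\|^2)$, and $\|\bar\omega^t\|^2\le Q_t$.

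**Descent.** Apply smoothness and the bound $-\langle\nabla\mathcal F(\bar x^t),\bar\delta^t\rangle\le(G_t+D_t)/2$. For $\gamma L\le1/12$, this gives
$$\mathbb E\mathcal F(\bar x^{t+1})\le\mathbb E\Big[\mathcal F(\bar x^t)-\frac{3\gamma}8G_t+\frac{5\gamma}8D_t\Big]+\frac{3L\gamma^2v}{2N}. \tag{7}$$

**Tracking error.** The vector $P(I-\mathbf J)\mathbf h(u)$ lies in $\mathcal V$. By Lemma A.2, we can define
$$\sigma^\star(u)=\gamma E^{-1}P(I-\mathbf J)\mathbf h(u),$$
which is $C\gamma L\sqrt N$-Lipschitz. Put $e^t=(I-\mathbf J)x^t$ and $\tau^t=\sigma^t-\sigma^\star(\bar x^t)$. Then
$$(e^{t+1},\tau^{t+1})=\mathcal A(e^t,\tau^t)+\Big(-\gamma(I-\mathbf J)P\big(\mathbf J\mathbf h(\bar x^t)+\delta^t+\omega^t\big),\ \sigma^\star(\bar x^t)-\sigma^\star(\bar x^{t+1})\Big).$$
Let $Z_t=\|(e^t,\tau^t)\|_*^2/N$. Young's inequality and the bound on $p^t$ give
$$Z_{t+1}\le(1-\kappa)Z_t+C\gamma^2(G_t+D_t+Q_t). \tag{8}$$

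**Block error.** The blocks are disjoint, so
$$\|x_i^{t,k}-\bar x^t\|^2\le\|x_i^t-\bar x^t\|^2+\|x_i^{t+1}-\bar x^t\|^2 .$$
Summing over $i$ and $k$ yields $D_t\le BL^2(Z_t+Z_{t+1}+\|p^t\|^2)$.

Put $\eta=\gamma^2BL^2\le c_0^2$. Substituting (8) and the bound on $p^t$ gives
$$D_t\le2BL^2Z_t+C\eta(G_t+D_t+Q_t).$$
For small $c_0$, we absorb $D_t$ on the left and then substitute into (8). The result is
$$D_t\le4BL^2Z_t+C\eta(G_t+Q_t),\qquad Z_{t+1}\le(1-\kappa/2)Z_t+C\gamma^2(G_t+Q_t). \tag{9}$$

**Summation.** Define
$$V_t=\mathcal F(\bar x^t)-\mathcal F^\star+\frac{10\gamma BL^2}{\kappa}Z_t .$$
Combine (7) and (9), decreasing $c_0$ so that $C\eta\le1/8$. We obtain
$$\mathbb EV_{t+1}\le\mathbb E\Big[V_t-\frac\gamma4G_t-\frac52\gamma BL^2Z_t\Big]+\frac{3L\gamma^2v}{2N}+C\gamma\eta v. \tag{10}$$
Initially $e^0=0$ and $Z_0\le C\gamma^2\zeta^2$, so $V_0\le\Delta+C\gamma\eta\zeta^2$. Summing (10) proves (4).

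**Exactness.** Let $\xi=0$, and let $\mathcal F$ be $\mu$-strongly convex with minimizer $x^\star$. Consider the state with every $x_i=x^\star$ and $\sigma=\sigma^\star(x^\star)$. It is fixed by every visit, because $\mathbf J\mathbf h(x^\star)=0$.

Inequality (10) holds from any initial state with $\sigma\in\Sigma$. Since $G_t\ge2\mu(\mathcal F(\bar x^t)-\mathcal F^\star)$, it gives
$$V_{t+1}\le\big(1-\min\{\gamma\mu/2,\kappa/4\}\big)V_t .$$
As $\sigma^\star$ is Lipschitz, $V_t$ is bounded above and below by positive multiples of the squared distance to this equilibrium. On the family (1), these multiples do not depend on $a$, and the visits are affine in $(z,a)$. A fixed number of sweeps therefore gives (E2). ∎

### A.4 Proof of Theorem 4.6

We use the Borsuk–Ulam theorem: a continuous map from the unit sphere of a normed space of dimension greater than $m$ into $\mathbb R^m$ takes equal values at some antipodal pair.

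**Two instances with the same memory.** Choose $\nu_R$ clients at pairwise distance greater than $2R$. The zero-sum instances supported on them form a space of dimension $(\nu_R-1)d>m$. This space therefore contains an $a$ with $\|a\|_\infty=1$ such that $z=z^\star(a)$ and $\tilde z=z^\star(-a)$ have the same auxiliary vectors. Both minimizers are zero, so $\|z-\tilde z\|_\infty\le2\varepsilon$.

**A hybrid instance.** Choose $j$ with $\|a_j\|=1$, and obtain $a'$ from $a$ by negating $a_j$. Then $\|x^\star(a')\|=2/N$.

Each $\mathcal N_i^R$ contains at most one chosen client, so $a'$ agrees there with $a$ or with $-a$. In the first case, $\Phi_{k,i}(z;a')=z_i$. In the second case, $\Phi_{k,i}(z;a')$ lies within $2\Lambda\varepsilon$ of $\tilde z_i$. Hence, for every $k$,
$$\|\Phi_k(z;a')-z\|_\infty\le2(\Lambda+1)\varepsilon .$$

**Slow movement.** Let $\Psi_l$ be the composition of visits $l+1,\dots,n$ on $a'$, with $\Psi_n$ the identity. Reading block indices cyclically,
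$$\Phi^n(z;a')-z=\sum_{l=1}^n\big[\Psi_l(\Phi_l(z;a'))-\Psi_l(z)\big].$$
The right side has norm at most $2n\Lambda(\Lambda+1)\varepsilon$. The average model starts within $\varepsilon$ of zero and ends within $\varepsilon$ of $x^\star(a')$. Therefore
$$2/N\le2\varepsilon+2n\Lambda(\Lambda+1)\varepsilon,$$
which is the claimed bound. ∎

## Appendix B: Additional Theoretical Analysis

**Communication complexity.** In the balanced layout, one round exchanges the active block. The next $R$ rounds apply $P$ to $g$ and to $(I-\mathbf W)x$ in parallel.

In the minimal layout, round 1 exchanges the active block and sends each $\varphi_v$ to its parent. Rounds $2,\dots,R+1$ apply $P$ to $S\sigma-\gamma g$. Meanwhile, rounds $1,\dots,R$ compute $P^\top x$. In round $R+1$, parents send their components of $P^\top x$ to their children, which evaluate $S^\top P^\top x$.

By Lemma A.1, each edge carries $O(d_k)$ numbers during the whole visit in either layout.

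**Memory consumption.** Messages can be accumulated as they arrive. Apart from gradient evaluation, a client therefore needs $O(d_k)$ scratch space and code tables whose size is independent of $d$. On any graph, the weights $w_i=1/\min_j|\mathcal N_j^R|$ are dominating. With these weights, the balanced layout stores $d/\min_j|\mathcal N_j^R|$ numbers per client.

**Computation complexity.** Each local encoding or decoding multiplies a chunk by a precomputed matrix of size at most $q\times q$. It costs $O(qd_k)$ operations per visit.
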